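# Universality of the DC Optimal Power Flow Operator on Planar Grids: Construction and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DC optimal power flow (OPF) operator sends loads to optimal generations. Zhou, Anderson and Low proved that it is generically single-valued, continuous and almost everywhere differentiable, and they described the range of its Jacobian. We ask how much more can be said when the network is planar and its lines are nearly identical.

For each $k,n,m$ we give one OPF instance, on a rectangular grid with some subdivided lines and unit susceptances, whose every neighborhood realizes every linear program with $k$ variables in the unit box, $m$ inequalities and $n$ right-hand-side parameters in $(0,1]$. The parameters are loads, the remaining loads are fixed, and there are only $k+1$ generators. Likewise, every $k\times n$ matrix is a block of the Jacobian, for one fixed binding set, after an arbitrarily small change of susceptances. For $m=k\le n$, the number of lines and the treewidth are optimal up to constants among all networks. For every connected planar graph, with free choice of susceptances and generator locations, the largest square Jacobian block that can be prescribed arbitrarily has the order of the treewidth.

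## I. Introduction

The DC optimal power flow problem chooses the cheapest generation that meets a given demand within generator and line limits. Zhou, Anderson and Low [1] study it as an operator

$$\mathcal{OPF}:\ \mathbf s^l\longmapsto(\mathbf s^g)^\star .$$

For a fixed network and dense sets of costs and limits, they show that this operator is single-valued, continuous and almost everywhere differentiable. They also show that its possible Jacobians are exactly the matrices associated with independent sets of binding constraints.

Results of this kind hold for general parametric linear programs. One might expect more from a power network, which is passive, sparse and often close to planar. On trees, for instance, the Jacobian is nonnegative [3]. One might also hope that approximate knowledge of the susceptances gives approximate knowledge of the Jacobians. We establish the following limits on such improvements.

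1. Arbitrarily small perturbations of one uniform planar instance realize all parametric linear programs of a given size over the unit box, with the loads that are not parameters held fixed (Theorem 1). Every continuous piecewise affine map between unit cubes arises in this way with two additional generators, and one does not always suffice (Corollary 1).
2. Every real matrix is a Jacobian block of a nearly uniform planar grid (Theorem 2). For $k\times n$ blocks with $k\le n$, the grid has $O(kn)$ lines and treewidth $O(k)$, and both orders are necessary (Theorem 3).
3. For planar graphs, treewidth determines, up to constants, how large a square block can be prescribed by choosing susceptances and generator locations (Theorem 4).
4. On a large subdivided mesh with a generator at every bus, arbitrary blocks occur within a fixed relative tolerance of *every* nominal susceptance vector of bounded contrast (Theorem 5).

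Since [1] fixes the susceptances, none of this contradicts its theorems.

### A. Related Work

The sensitivity of $\mathcal{OPF}$ is studied further in [2], [3]. The latter gives rings whose amplification grows linearly with their length. Those papers concern the sizes and signs of Jacobian entries. We prescribe all entries of a block simultaneously, and also the operator itself.

Hempel, Goulart and Lygeros [4] showed that every continuous piecewise affine function comes from a parametric linear program. Nguyen et al. [5] need only one auxiliary variable, using convex liftings, and we use their device in Corollary 1. These programs have unrestricted constraint matrices. Our task is to obtain those matrices from Kirchhoff's laws on a planar graph without adding decision variables.

Circuits that solve linear programs go back to Dennis [6]; see also [7]. Scellier and Mishra [8] prove universal approximation for circuits of resistors, diodes and amplifiers. They use densely connected layers and conductances of unbounded range. We share with them the classical idea of representing a signed quantity as a difference between two copies, as in a Wheatstone bridge. Our realization is exact and planar, with degree at most four and nearly equal susceptances.

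The closest technical antecedent is the theory of circular planar networks [9], [10]. Their response matrices obey sign conditions, and those of a well-connected graph form an open set. Proposition 1 is a related openness statement for a doubled, possibly thin, grid, at a point where a whole block of distribution factors vanishes. Its proof uses harmonic continuation, a standard tool of that theory. Passing to graph minors by transversality, as in Lemma 2, is an idea of Colin de Verdière [11].

### B. Article Outline

Section II recalls the model. Section III constructs the grid and realizes linear programs on it. Section IV treats Jacobians and lower bounds, and Section V gives a small example. The longer proofs are in the appendices.

## II. Background

### Notation

Write $[n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf 1$, standard basis vectors are $\mathbf e_v$, and $\dagger$ denotes the pseudoinverse. A *block* is a submatrix on any chosen rows and columns. The treewidth of $\mathcal G$ is $\operatorname{tw}(\mathcal G)$.

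### A. System Model

A network is a connected graph whose buses are partitioned into $N_G$ generators and $N_L$ loads. Its lines have susceptances $b_e>0$. Let $\mathbf C$ be the incidence matrix, $\mathbf C_e$ its column for line $e$, and $\mathbf L=\mathbf C\operatorname{diag}(\mathbf b)\mathbf C^{\mathsf T}$.

For a function $\theta$ on the buses, put $\nabla_e\theta=\mathbf C_e^{\mathsf T}\theta$. The flow on $e$ is $b_e\nabla_e\theta$. We call $\theta$ *harmonic* at $v$ if $(\mathbf L\theta)_v=0$.

### B. DC Optimal Power Flow

With one angle fixed at zero, the problem is

$$
\begin{aligned}
\text{minimize}\quad&\mathbf f^{\mathsf T}\mathbf s^g\\
\text{subject to}\quad&\mathbf L\theta=(\mathbf s^g,-\mathbf s^l),\qquad
\underline{\mathbf s}^g\le\mathbf s^g\le\overline{\mathbf s}^g,\qquad
\underline p_e\le b_e\nabla_e\theta\le\overline p_e .
\end{aligned}\tag{1}
$$

Here $\mathbf f\ge0$, $\underline{\mathbf s}^g\ge0$ and $\mathbf s^l>0$. The vector $\boldsymbol\xi$ collects all limits. We use two parameter sets from [1], whose arXiv numbering we follow.

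- $\Omega_{\mathbf f}$ consists of the costs for which every feasible instance on the network has a unique solution and at least $N_G-1$ nonzero inequality multipliers. It is dense in $\mathbb R_+^{N_G}$ [1, Proposition 1].
- $\widetilde\Omega_{\boldsymbol\xi}$ is the set constructed in [1, Appendix C]. Its members are feasible for some load and have distinct upper and lower limits. In addition, no linearly dependent family of generations and line flows, viewed as functionals of $\theta$, can be at limits simultaneously.

The regularity conclusions of [1] hold when $\mathbf f\in\Omega_{\mathbf f}$ and $\boldsymbol\xi\in\widetilde\Omega_{\boldsymbol\xi}$.

### C. Binding Sets and Jacobians

A *binding set* consists of generators $\mathcal S_G$ and lines $\mathcal S_B$ with $|\mathcal S_G|+|\mathcal S_B|=N_G-1$. Its linearized equations are

$$
\mathbf L\,\delta\theta=(\delta\mathbf s^g,-\delta\mathbf s^l),\qquad
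\delta s^g_v=0\ \ (v\in\mathcal S_G),\qquad
\nabla_e\delta\theta=0\ \ (e\in\mathcal S_B).\tag{2}
$$

It is *independent* if $\delta\mathbf s^l=0$ forces $\delta\theta$ to be constant. In that case (2) defines a matrix $\mathbf J(\mathcal S_G,\mathcal S_B;\mathbf b)$ by $\delta\mathbf s^g=\mathbf J\,\delta\mathbf s^l$.

By [1, Theorem 3], each such matrix is the derivative of $\mathcal{OPF}$ at some load, for some $\mathbf f\in\Omega_{\mathbf f}$ and $\boldsymbol\xi\in\widetilde\Omega_{\boldsymbol\xi}$. We call these matrices the *Jacobians* of the network.

## III. Operator Universality

### A. Regular Balance

Choose $t\ge2$ buses $z_0,\dots,z_{t-1}$, called *terminals*, and a set $\mathcal S$ of $m\ge1$ oriented lines, called *sensing lines*. Their distribution factors form the $m\times(t-1)$ matrix

$$
\Psi_{aj}(\mathbf b)=b_a\mathbf C_a^{\mathsf T}\mathbf L^\dagger(\mathbf e_{z_j}-\mathbf e_{z_0}).
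$$

Thus $\Psi_{aj}$ is the flow on $a$ when one unit is sent from $z_j$ to $z_0$.

**Definition 1.** A positive vector $\mathbf b^0$ is a *regular balance* if $\Psi(\mathbf b^0)=0$ and the derivative of $\Psi$ at $\mathbf b^0$ is onto $\mathbb R^{m\times(t-1)}$.

**Lemma 1.** Let $\mathbf b^0$ be a regular balance. For every $\mathbf Y\in\mathbb R^{m\times(t-1)}$ and all small $\tau>0$, there are positive susceptances $\mathbf b(\tau)$ with $\Psi(\mathbf b(\tau))=\tau\mathbf Y$. They converge to $\mathbf b^0$ as $\tau\to0$. They differ from $\mathbf b^0$ only on a set of $m(t-1)$ lines that does not depend on $\mathbf Y$.

*Proof.* Choose $m(t-1)$ coordinates on which the derivative is invertible, and apply the inverse function theorem. ∎

Multiplying an inequality by $\tau>0$ does not change it. A regular balance therefore makes every constraint matrix available.

### B. The Mirror Grid

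Put $h=\min(m,t)$ and $w=m+t$. The *mirror grid* $\mathcal M(m,t)$ has two $h\times w$ grids as its upper and lower halves, with buses $(i,j)$ and $(i,j)'$. Each column $j$ joins the halves in one of two ways.

- In each of $m$ *sensing columns*, a sensing line runs from $(h,j)$ to $(h,j)'$.
- In each of $t$ *terminal columns*, a new terminal bus is adjacent to $(h,j)$ and $(h,j)'$.

The first $h$ columns are the sensing columns if $m\le t$, and the terminal columns otherwise.

```
o---o---o---o---o    row 1
|   |   |   |   |
o---o---o---o---o    row 2
#   #   |   |   |
#   #   z   z   z    mirror
#   #   |   |   |
o---o---o---o---o    row 2'
|   |   |   |   |
o---o---o---o---o    row 1'
```
*Fig. 1. The grid $\mathcal M(2,3)$. Sensing lines are marked # and terminals z.*

This is a $2h\times w$ grid with $t$ lines subdivided, and it has fewer than $4hw$ lines. It is a minor of the $(2h+1)\times w$ grid, so its treewidth is at most $2h+1$. Susceptances are *symmetric* if exchanging the halves preserves them.

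**Proposition 1.** Every symmetric positive susceptance vector on $\mathcal M(m,t)$, in particular $\mathbf 1$, is a regular balance.

*Proof.* See Appendix A. ∎

### C. Realizing Linear Programs

For $\mathbf y\in(0,1]^n$, consider

$$
\text{minimize }\ \mathbf c^{\mathsf T}\mathbf x\quad
\text{subject to }\ \mathbf A\mathbf x+\mathbf D\mathbf y\le\mathbf r,\quad \mathbf x\in[0,1]^k,\tag{3}
$$

where $\mathbf r\in\mathbb R^m$ and all data are real.

On $\mathcal M(m,k+n+1)$, let $z_0,\dots,z_k$ be the only generators. Put load $y_j$ at $z_{k+j}$. Fix the load at each upper-half bus to be $1$ and at each lower-half bus to be $2$.

**Theorem 1.** Fix $k,n,m\ge1$ and symmetric susceptances $\mathbf b^0$. There is a limit vector $\boldsymbol\xi^0$ with the following property. For every $(\mathbf c,\mathbf A,\mathbf D,\mathbf r)$, every neighborhood of $(\mathbf b^0,\mathbf 1,\boldsymbol\xi^0)$ contains a triple $(\mathbf b,\mathbf f,\boldsymbol\xi)$ such that:

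1. for every $\mathbf y\in(0,1]^n$, the feasible and optimal outputs of $z_1,\dots,z_k$ in (1) are exactly the feasible and optimal points of (3);
2. all line limits satisfy $\underline p_e=-\overline p_e$, and at most $m(k+n)$ susceptances differ from $\mathbf b^0$.

If (3) is feasible for some $\mathbf y$ and has a unique solution whenever it is feasible, one can also require $\mathbf f\in\Omega_{\mathbf f}$ and $\boldsymbol\xi\in\widetilde\Omega_{\boldsymbol\xi}$.

*Proof.* Let $\sigma=3hw>k$ be the total fixed load. Let $\mathbf p^0(\mathbf b)$ be the sensing flows when $z_0$ supplies the fixed loads and the other terminals inject nothing.

We first show $\mathbf p^0(\mathbf b^0)>0$. Split the injection into its even and odd parts under the reflection. The even part produces no sensing flow. The odd part equals $1/2$ throughout the upper half, and its odd potential $\varphi$ vanishes at the terminals. Suppose the minimum of $\varphi$ on the upper half were nonpositive and attained at $v$. Every neighbor of $v$ would then have potential at least $\varphi(v)$, contradicting $(\mathbf L\varphi)_v=1/2$. Hence each sensing flow $2b^0_a\varphi(h,j)$ is positive.

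Define $\boldsymbol\xi^0$ as follows:

- $z_1,\dots,z_k$ have limits $[0,1]$, and $z_0$ has limits $[0,\sigma+n+1]$;
- sensing line $a$ has limits $\pm p^0_a(\mathbf b^0)$;
- every other line has limits $\pm(\sigma+n+1)$.

Let $\mathbf x\in[0,1]^k$ be the outputs of $z_1,\dots,z_k$. The output of $z_0$ is $\sigma+\mathbf 1^{\mathsf T}\mathbf y-\mathbf 1^{\mathsf T}\mathbf x$, which is strictly within its limits. DC flows are acyclic, so no flow exceeds the total load. The limits of non-sensing lines therefore never bind.

By Lemma 1 and Proposition 1, for small $\tau>0$ we can choose $\mathbf b$ with $\Psi(\mathbf b)=\tau[\mathbf A\ \ {-\mathbf D}]$. The sensing flows are then

$$\mathbf p^0(\mathbf b)+\tau(\mathbf A\mathbf x+\mathbf D\mathbf y).$$

Change the sensing limits to $\pm(\mathbf p^0(\mathbf b)+\tau\mathbf r)$, and put $\mathbf f=\mathbf 1+\tau(0,\mathbf c)$. For small $\tau$, the sensing flows are positive on the whole box and their lower limits are negative. Their upper limits say exactly that $\mathbf A\mathbf x+\mathbf D\mathbf y\le\mathbf r$. The cost is $\sigma+\mathbf 1^{\mathsf T}\mathbf y+\tau\mathbf c^{\mathsf T}\mathbf x$.

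The parameters converge to $(\mathbf b^0,\mathbf 1,\boldsymbol\xi^0)$ as $\tau\to0$, which proves items 1 and 2. The last assertion is proved in Appendix B. ∎

**Corollary 1.** Let $\phi:[0,1]^n\to[0,1]^k$ be continuous and piecewise affine, with finitely many polyhedral pieces. There is a mirror grid with $k+2$ generators on which, with the other loads fixed, the optimal outputs of $k$ generators equal $\phi(\mathbf y)$ for all $\mathbf y\in(0,1]^n$. Its susceptances can be arbitrarily close to $1$, with $\mathbf f\in\Omega_{\mathbf f}$ and $\boldsymbol\xi\in\widetilde\Omega_{\boldsymbol\xi}$.

For every $k,n\ge1$, some such $\phi$ has no realization on any network with at most $k+1$ generators.

*Proof.* See Appendix B. ∎

## IV. On the Range of the OPF Derivative

### A. Arbitrary Blocks

**Theorem 2.** Suppose a graph has a regular balance $\mathbf b^0$ for $k$ sensing lines $\mathcal S$ and $k+n+1$ terminals. This holds for $\mathcal M(k,k+n+1)$ with $\mathbf b^0=\mathbf 1$. Let $z_0,\dots,z_k$ be the only generators.

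For every $\mathbf K\in\mathbb R^{k\times n}$, there are susceptances $\mathbf b$ arbitrarily close to $\mathbf b^0$ such that $(\emptyset,\mathcal S)$ is independent and $\mathbf K$ is the block of $\mathbf J(\emptyset,\mathcal S;\mathbf b)$ on generators $z_1,\dots,z_k$ and loads $z_{k+1},\dots,z_{k+n}$.

*Proof.* Choose $\Psi(\mathbf b)=\tau[\mathbf I\ \ \mathbf K]$. When only terminal loads change, the line equations in (2) read $\tau(\delta\mathbf x-\mathbf K\,\delta\mathbf y)=0$. If no load changes, then $\delta\mathbf x=0$, and power balance leaves the output of $z_0$ unchanged too. Thus $\delta\theta$ is constant, so the binding set is independent. Its block is $\mathbf K$. ∎

### B. Lower Bounds

The next bounds allow arbitrary topology and susceptances, and any number of auxiliary generators and loads.

**Theorem 3.**

1. For almost every $\mathbf K\in\mathbb R^{k\times n}$, every network with $\mathbf K$ as a Jacobian block has at least $kn$ lines.
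2. If a Jacobian of a network on $\mathcal G$ has a $d\times d$ block all of whose minors are nonzero, such as the Hilbert matrix, then $d\le9\operatorname{tw}(\mathcal G)+6$.

*Proof.* See Appendix C. ∎

For $k\le n$, the mirror grid in Theorem 2 has fewer than $4k(2k+n+1)\le16kn$ lines and treewidth at most $2k+1$. Both are therefore optimal up to constants. Planarity and near-uniformity cost only a constant factor.

**Remark 1.** The same optimality holds for Theorem 1 when $m=k\le n$. Maximizing $\mathbf 1^{\mathsf T}\mathbf x$ subject to $\mathbf x\le\mathbf K(\mathbf y-\tfrac12\mathbf 1)+\tfrac12\mathbf 1$ gives a solution with derivative $\mathbf K$ near $\mathbf y=\tfrac12\mathbf 1$. In any network realizing this program, an optimum is attained at a vertex. Vertices are given by finitely many affine functions of $\mathbf y$, each associated with an independent binding set. One of these agrees with the solution on a set of positive measure, so $\mathbf K$ is a Jacobian block.

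### C. The Role of Topology

**Definition 2.** The *universality order* $\operatorname{ord}(\mathcal G)$ of a connected graph is the largest $d\ge0$ with the following property. For some partition of the buses into generators and loads, there are $d$ generators and $d$ loads on which every real $d\times d$ matrix occurs as a Jacobian block. The susceptances and the binding set may depend on the matrix.

**Lemma 2.** If a connected minor of a connected graph $\mathcal G$ has a regular balance for $m$ sensing lines and $t$ terminals, then so does $\mathcal G$.

*Proof.* See Appendix D. ∎

**Theorem 4.** Every connected planar graph satisfies

$$
\left\lfloor\frac{\operatorname{tw}(\mathcal G)-2}{18}\right\rfloor\le\operatorname{ord}(\mathcal G)\le9\operatorname{tw}(\mathcal G)+6 .
$$

The upper bound holds without planarity. On the connected members of a minor-closed class, $\operatorname{ord}$ is bounded if and only if the class omits some planar graph.

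*Proof.* The upper bound follows from Theorem 3.

The graph $\mathcal M(d,2d+1)$ is a minor of the square grid of side $3d+1$. By Proposition 1, Lemma 2 and Theorem 2, every connected graph with that grid minor has order at least $d$. A planar graph with no $g\times g$ grid minor has treewidth at most $6g-5$ [14]. For planar graphs, $\operatorname{tw}(\mathcal G)\ge18d+2$ therefore implies $\operatorname{ord}(\mathcal G)\ge d$.

A minor-closed class that omits a planar graph has bounded treewidth [13]. Every other minor-closed class contains all grids. ∎

### D. Arbitrary Nominal Susceptances

The mirror grid was perturbed around symmetric susceptances. With enough generators, binding constraints can select a nearly symmetric subnetwork from an irregular one.

Let $\Gamma_R$ be the $R\times R$ grid with each edge replaced by a *corridor* of three lines in series. Make every bus a load, and attach a generator to each by a pendant line.

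**Theorem 5.** Let $d\ge1$, $\beta\ge1$ and $0<\varepsilon<1$. Let $\lambda\ge\max(8\beta,1/\varepsilon)$ be an even integer, and let $R\ge4\lambda(3d+1)$. Take any susceptances $\mathbf b^0$ on $\Gamma_R$ with $\max_e b^0_e\le\beta\min_e b^0_e$.

There are $d$ generators, $d$ loads and one binding set with the following property. For every $\mathbf K\in\mathbb R^{d\times d}$, some $\mathbf b$ with $|b_e/b_e^0-1|<\varepsilon$ for all $e$ makes the binding set independent and gives the block $\mathbf K$ on those generators and loads.

*Proof.* See Appendix E. ∎

For fixed $\beta$ and $\varepsilon$, this gives $d=\Omega(\sqrt N)$ on a mesh with $N$ buses. The order is optimal by Theorem 3, since the mesh has $O(N)$ lines.

## V. Illustrative Example

The mechanism is visible with five buses. Join two hubs by a sensing line of susceptance $1$. Join each terminal $z_j$, $j=0,1,2$, to the hubs with susceptances $1+\eta_j$ and $1-\eta_j$. For terminal injections $q_j$ summing to zero, eliminating the terminal angles gives the sensing flow

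$$
p=\frac{\sum_j\eta_jq_j}{2+\sum_j(1-\eta_j^2)} .
$$

Let $z_0,z_1$ be generators and $z_2$ a load, and take $(\eta_0,\eta_1,\eta_2)=(0,\tau,\tau K)$. When the sensing line binds, the two generations have derivatives $1-K$ and $K$ with respect to that load. For $\tau=10^{-6}$ and $K=-1000$, these are $1001$ and $-1000$, although every susceptance is within $0.1\%$ of $1$.

Using a separate pair of hubs for each of $m$ constraints on $t$ terminals creates the complete bipartite graph $K_{2m,t}$. This is nonplanar for $m\ge2$ and $t\ge3$. Proposition 1 shows that a single planar grid can adjust all the coefficients independently.

## VI. Conclusion

With the remaining loads held fixed, sufficiently large planar networks with nearly equal susceptances realize arbitrary parametric linear programs over the unit box. Planarity and near-uniformity thus add no size-independent restriction on these parts of the OPF operator. For arbitrary Jacobian blocks on planar graphs, the governing parameter is treewidth.

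The constructions use exact real parameters. The sensing flows vary only by $O(\tau)$, and we prove no lower bound on the usable $\tau$. The precision that a planar realization requires remains open.

## Appendix A: Proof of Proposition 1

Fix symmetric susceptances. The reflection commutes with $\mathbf L^\dagger$. Put

$$
u_a=\mathbf L^\dagger\mathbf C_a\quad(a\in\mathcal S),\qquad
g_j=\mathbf L^\dagger(\mathbf e_{z_j}-\mathbf e_{z_0})\quad(j\in[t-1]).
$$

Each family is linearly independent, as applying $\mathbf L$ shows. Let $\mathcal U_-$ and $\mathcal U_+$ be their respective spans.

- Every $u\in\mathcal U_-$ is odd, vanishes at the terminals, and is harmonic away from the ends of sensing lines.
- Every $g\in\mathcal U_+$ is even, sums to zero, has no sensing flow, and is harmonic away from the terminals.

In particular $\Psi_{aj}=b_a\nabla_ag_j=0$. Since $\partial\mathbf L^\dagger/\partial b_e=-\mathbf L^\dagger\mathbf C_e\mathbf C_e^{\mathsf T}\mathbf L^\dagger$, it follows that

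$$
\frac{\partial\Psi_{aj}}{\partial b_e}=-b_a\,\nabla_eu_a\,\nabla_eg_j .
$$

Suppose the derivative is not onto, and let $\mathbf Y\ne0$ be orthogonal to its image. A rank factorization of $(b_aY_{aj})$ gives $\rho\ge1$ and linearly independent families $u^1,\dots,u^\rho\in\mathcal U_-$ and $g^1,\dots,g^\rho\in\mathcal U_+$ with

$$
\sum_{s=1}^{\rho}\nabla_eu^s\,\nabla_eg^s=0\qquad\text{for every line }e.\tag{4}
$$

We derive a contradiction in five steps.

**Step 1: Continuation from the top row.** For $\varphi\in\mathcal U_-\oplus\mathcal U_+$, put

$$H_{i,j}=\varphi(i,j+1)-\varphi(i,j),\qquad \pi(\varphi)=(H_{1,1},\dots,H_{1,w-1}).$$

Let $\alpha_{i,j}$ and $\gamma_{i,j}$ be the susceptances from $(i,j)$ to $(i,j+1)$ and to $(i+1,j)$, respectively. Define $F_{0,j}=0$ and

$$
F_{i,j}=F_{i-1,j}+\alpha_{i,j}H_{i,j}-\alpha_{i,j-1}H_{i,j-1}\qquad(i\in[h]),\tag{5}
$$

omitting terms for nonexistent lines.

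The function $\varphi$ is harmonic in rows $i<h$. In those rows, $F_{i,j}$ is therefore the flow from $(i,j)$ to $(i+1,j)$, and

$$
H_{i+1,j}=H_{i,j}+\frac{F_{i,j}}{\gamma_{i,j}}-\frac{F_{i,j+1}}{\gamma_{i,j+1}}\qquad(i<h).\tag{6}
$$

If $\varphi$ is also harmonic at $(h,j)$, then $F_{h,j}$ is the flow leaving that bus toward the mirror.

By (5) and (6), all $H_{i,j}$ and $F_{i,j}$ are linear forms in $\pi(\varphi)$. Associate with them the index intervals

$$
H_{i,j}:\ [j-i+1,\ j+i-1],\qquad F_{i,j}:\ [j-i,\ j+i-1].\tag{7}
$$

If its interval lies in $[w-1]$, a form involves only coordinates in that interval, and both endpoint coefficients are nonzero. This follows by induction: on the right of (5) or (6), exactly one term reaches each endpoint.

**Step 2: The map $\pi$ is injective on $\mathcal U_-\oplus\mathcal U_+$.** Suppose $\pi(u+g)=0$. Then all $H_{i,j}$ and $F_{i,j}$ vanish. Both $u$ and $g$ are harmonic at $(h,j)$ in terminal columns, so $u+g$ equals one constant on the upper half and the terminals.

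Since $u$ vanishes at the terminals, $g$ is constant there. The maximum principle makes $g$ constant everywhere, and its zero sum gives $g=0$. Hence $u$ vanishes on the upper half, and $u=0$ by oddness.

**Step 3: Unique continuation from a window.** Let $\mathcal U_*=\mathcal U_-$ if $m\le t$, and $\mathcal U_*=\mathcal U_+$ otherwise. We claim that $v\in\mathcal U_*$ is zero if $2h-1$ consecutive coordinates of $\pi(v)$ vanish.

Let $c\ge h$ be the middle index of these coordinates. By (7), $H_{i,c}=0$ for $i\le h$ and $F_{i,c}=0$ for $i<h$. So $v$ equals a constant $\kappa$ on columns $c$ and $c+1$ of the upper half.

Let $\mathcal R$ consist of the upper-half buses in columns greater than $c$. No flow passes between column $c$ and $\mathcal R$. By the ordering of the columns, $v$ is harmonic at every upper-half bus in a column greater than $h$. Now expand $\sum_{x\in\mathcal R}v(x)(\mathbf Lv)_x=0$.

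- If $\mathcal U_*=\mathcal U_-$, the columns greater than $h$ are terminal columns, and $v$ vanishes at the terminals. The sum equals $\sum_e b_e(\nabla_ev)^2$ over the lines within $\mathcal R$ and from $\mathcal R$ to terminals. Hence $v=0$ on $\mathcal R$, and $\kappa=0$.
- If $\mathcal U_*=\mathcal U_+$, those columns are sensing columns, so no line leaving $\mathcal R$ carries flow. The sum equals $\sum_e b_e(\nabla_ev)^2$ over the lines within $\mathcal R$. Hence $v=\kappa$ on $\mathcal R$.

In both cases $\hat v=v-\kappa$ vanishes on all upper-half columns $j\ge c$. Also, whenever $j>h$ and $\hat v(h,j)=0$, no flow leaves $(h,j)$ toward the mirror. Harmonicity in columns $c,c-1,\dots,h+1$ then shows successively that $\hat v$ vanishes on all columns $j\ge h$.

Next, for $j=h,h-1,\dots,2$, harmonicity at $(i,j)$ with $i\le j-1$ gives $\hat v(i,j-1)=0$. Thus $\hat v$ vanishes on the whole top row. So $\pi(v)=0$, and Step 2 gives $v=0$.

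**Step 4: A band of zeros.** Define the symmetric matrix

$$
\mathbf X=\sum_{s=1}^{\rho}\big(\pi(u^s)\pi(g^s)^{\mathsf T}+\pi(g^s)\pi(u^s)^{\mathsf T}\big).
$$

Let $\boldsymbol\ell$ be the coefficient vector of any $H_{i,j}$ or $F_{i,j}$. We claim that $\boldsymbol\ell^{\mathsf T}\mathbf X\boldsymbol\ell=0$. For $F_{h,j}$ in a sensing column, this holds because the form vanishes on every $g^s$. Each other form agrees with a multiple of some $\nabla_e$ on $\mathcal U_-\oplus\mathcal U_+$, so (4) applies.

Every interval $[p,q]\subseteq[w-1]$ with at most $2h$ elements occurs in (7). The equation for its form contains $X_{pq}$ with a nonzero coefficient. All its other entries, apart from $X_{qp}=X_{pq}$, are closer to the diagonal. Induction on $q-p$ gives $X_{pq}=0$ whenever $|q-p|<2h$.

**Step 5: The remaining entries.** Write $\mathbf X=\mathbf P\mathbf Q^{\mathsf T}+\mathbf Q\mathbf P^{\mathsf T}$. Here the columns of $\mathbf P$ are the images under $\pi$ of the family lying in $\mathcal U_*$, and those of $\mathbf Q$ are the images of the other family. By Step 3, any $2h-1$ consecutive rows of $\mathbf P$ span $\mathbb R^\rho$.

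Suppose $q-p\ge2h$ and all entries closer to the diagonal vanish. Rows $p+1,\dots,q-1$ of $\mathbf P$ span $\mathbb R^\rho$. Hence $\ker\mathbf P^{\mathsf T}$ contains a vector $\mathbf a$ supported on $[p,q-1]$ with $a_p=1$, and a vector $\mathbf a'$ supported on $[p+1,q]$ with $a'_q=1$. Then

$$0=\mathbf a^{\mathsf T}\mathbf X\mathbf a'=X_{pq}.$$

By induction, $\mathbf X=0$.

However, Step 2 shows that $[\mathbf P\ \mathbf Q]$ has full column rank. Therefore

$$
\mathbf X=[\mathbf P\ \mathbf Q]\begin{bmatrix}0&\mathbf I\\ \mathbf I&0\end{bmatrix}[\mathbf P\ \mathbf Q]^{\mathsf T}
$$

has rank $2\rho>0$, a contradiction. ∎

## Appendix B: Completion of Theorem 1 and Proof of Corollary 1

**Costs.** A feasible point of (3) is the unique optimum exactly when $\mathbf c^{\mathsf T}\boldsymbol\delta>0$ for every nonzero feasible direction $\boldsymbol\delta$ at that point. Only finitely many cones of feasible directions occur as $\mathbf y$ varies, and they are closed. By compactness of their unit spheres, all costs near $\mathbf c$ give the same solution for every $\mathbf y$.

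The effective costs in the network are $(f_{z_i}-f_{z_0})/\tau$. Since $\Omega_{\mathbf f}$ is dense, an arbitrarily small change moves $\mathbf f$ into it without changing these solutions.

**Limits.** The generation functionals and the sensing-flow functionals are jointly linearly independent. Indeed, a generator's angle occurs only in its own functional, and the sensing lines have disjoint endpoints.

Every linear dependence among generations and line flows therefore involves a non-sensing line. If a dependent family is at its limits, the capacities of the non-sensing lines must satisfy a nontrivial affine equation. Choose one such equation for each dependent family and each choice of upper or lower limits. An arbitrarily small change of those capacities avoids all these finitely many equations, and the corresponding limits still never bind. Since the instance is feasible for some load, $\boldsymbol\xi\in\widetilde\Omega_{\boldsymbol\xi}$. This completes Theorem 1. ∎

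**Proof of Corollary 1.** We use a convex lifting, as in [5]. Let $\ell_j(\mathbf y)\ge0$ be all the affine inequalities that define the closed pieces of $\phi$. Put $\psi=\eta\sum_j|\ell_j|$, with $\eta>0$ so small that $\psi\le1$ on the cube. The set

$$
\mathcal P=\operatorname{conv}\{(\mathbf y,\phi(\mathbf y),\psi(\mathbf y)):\mathbf y\in[0,1]^n\}
$$

is a polytope. Minimizing $\zeta$ subject to $(\mathbf y,\mathbf x,\zeta)\in\mathcal P$ is a program of the form (3) with $k+1$ variables.

Write a feasible point as a convex combination, with positive weights, of graph points over $\mathbf y^1,\dots,\mathbf y^s$. Convexity gives $\zeta\ge\psi(\mathbf y)$, and this value is attainable. Equality requires that no $\ell_j$ take both a positive and a negative value on the $\mathbf y^i$. In that case, any piece containing $\mathbf y$ contains every $\mathbf y^i$, so $\mathbf x=\phi(\mathbf y)$. The unique optimum is thus $(\phi(\mathbf y),\psi(\mathbf y))$, and Theorem 1 applies.

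For the lower bound, let $\phi_1,\dots,\phi_k$ be tent functions of $y_1$ with disjoint closed supports in $(0,1)$. With $k$ generators, power balance would make $\sum_i\phi_i$ affine, which it is not.

With one additional generator of cost $f_0$, the optimal cost is an affine function of $\mathbf y$ plus $\sum_i(f_i-f_0)\phi_i(\mathbf y)$. The optimal cost of (1) is convex in the loads. Each tent has both a convex and a concave kink, so $f_i=f_0$ for all $i$. Every feasible dispatch is then optimal. The graph of $\phi$ over $(0,1]^n$ would equal the convex set of feasible pairs $(\mathbf y,\mathbf x)$, a contradiction. ∎

## Appendix C: Proof of Theorem 3

**Item 1.** There are finitely many connected graphs with $E<kn$ lines, and each has finitely many choices of generators, binding set and block. For each choice, the block is a smooth function of $\mathbf b$ on the open subset of $\mathbb R^E$ where $\mathbf b>0$ and the binding set is independent. Its image in $\mathbb R^{kn}$ has measure zero.

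**Item 2.** Partition the buses into $\mathcal A,\mathcal Z,\mathcal B$, with no line between $\mathcal A$ and $\mathcal B$ and with $s=|\mathcal Z|\ge1$. We first show that the Jacobian block from loads in $\mathcal A$ to generators in $\mathcal B$ has rank at most $2s-1$.

For a load change supported in $\mathcal A$, solve (2) with one angle in $\mathcal Z$ set to zero. Record the other $s-1$ angles in $\mathcal Z$ and, for each bus of $\mathcal Z$, its total flow into $\mathcal B$. These are $2s-1$ linear functions of the load change.

Suppose they all vanish. Let $\delta\theta'$ equal $\delta\theta$ on $\mathcal B$ and zero elsewhere. Then $\mathbf L\delta\theta'$ equals $\mathbf L\delta\theta$ on $\mathcal B$ and is zero elsewhere. Also, each $\nabla_e\delta\theta'$ is either $\nabla_e\delta\theta$ or zero. Thus $\delta\theta'$ solves (2) with no load change. Independence makes it constant, so no generation in $\mathcal B$ changes. This proves the rank bound.

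Now mark the $d$ generators and $d$ loads of the given block. We use the standard separator property of treewidth [12]: for any $d$ marked vertices, there is a partition as above with $s\le\operatorname{tw}(\mathcal G)+1$ and at most $2d/3$ marked vertices in each of $\mathcal A$ and $\mathcal B$. Apply it to the marked generators. Each side then contains at least $d/3-s$ of them.

One side, say $\mathcal A$, contains at least $(d-s)/2\ge d/3-s$ marked loads. Since all minors of the given block are nonzero, the rank bound gives $d/3-s\le2s-1$. Therefore $d\le9s-3\le9\operatorname{tw}(\mathcal G)+6$. ∎

## Appendix D: Proof of Lemma 2

Let $\mathcal H$ be the minor, with regular balance $\mathbf b^0$. Since $\mathcal G$ is connected, we may take the connected branch sets of the minor to partition its buses. Choose a spanning tree in each branch set, and let $\mathcal E_1$ be the union of these trees. Choose one representative for each line of $\mathcal H$, and let $\mathcal E_0$ be all remaining lines. Represent each terminal by a bus in its branch set.

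Give the representatives susceptances $\mathbf b$, the lines of $\mathcal E_1$ susceptance $1/\eta$, and the lines of $\mathcal E_0$ susceptance $\eta$. Call the resulting distribution factor matrix $\Psi(\mathbf b,\eta)$.

Kirchhoff's formula [15, Chapter II] expresses the flow on $a$ for a unit transfer as

$$
\frac{\sum_T\chi_T(a)\prod_{e\in T}b_e}{\sum_T\prod_{e\in T}b_e}.
$$

The sums run over spanning trees. The number $\chi_T(a)\in\{0,\pm1\}$ records whether, and in which direction, the tree path from source to sink uses $a$.

Multiply the numerator and denominator by $\eta^{|\mathcal E_1|}$. The weight of $T$ now contains $\eta$ to the power $|\mathcal E_1\setminus T|+|T\cap\mathcal E_0|$. At $\eta=0$, the surviving trees contain $\mathcal E_1$ and avoid $\mathcal E_0$. They correspond exactly to the spanning trees of $\mathcal H$, with the same values of $\chi$.

Hence $\Psi$ extends smoothly to a neighborhood of $(\mathbf b^0,0)$, and $\Psi(\cdot,0)$ is the matrix of $\mathcal H$. By the implicit function theorem, for small $\eta>0$ it has a zero near $\mathbf b^0$ at which its derivative in $\mathbf b$ is still onto. This is a regular balance of $\mathcal G$. ∎

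## Appendix E: Proof of Theorem 5

The reactance of a path is the sum of $1/b_e$ along it. A common scaling of the susceptances does not affect Jacobians. We may therefore assume that every corridor has nominal reactance in $[1,\beta]$. Put $\varrho=8\lambda\beta$, and note that $\varrho\le\lambda^2$.

**Selecting a nearly uniform subnetwork.** Draw $\mathcal M(d,2d+1)$ on the $(2d+1)\times(3d+1)$ lattice and enlarge the drawing by a factor $4\lambda$. Each line becomes a straight segment of $4\lambda$ or $8\lambda$ corridors, of reactance at most $\varrho$. Reserve a box for each segment:

- $[x+2\lambda,x+3\lambda]\times[y,y+\lambda]$ for a horizontal segment with left end $(x,y)$;
- $[x,x+\lambda]\times[y+2\lambda,y+3\lambda]$ for a vertical segment with lower end $(x,y)$.

The boxes are disjoint and fit in $\Gamma_R$. Each meets the drawing only along its own segment.

Along that side of each box, select $\lambda/2$ alternate corridors. Push them into the box one lattice step at a time, forming a comb. Each step replaces one corridor by three and raises the reactance by at most $3\beta$. The completed comb has at least $\lambda^2$ corridors, so its reactance is at least $\varrho$.

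Stop when the reactance first reaches $\varrho$. Line $e$ of the mirror grid is now a path whose reactance $\varrho_e$ satisfies

$$
1\le\varrho_e/\varrho\le1+\frac{3}{8\lambda}\le1+\frac{3\varepsilon}{8}.
$$

Let $\mathcal W$ be the set of buses on these paths.

**Isolating it by binding constraints.** Ignore the pendant generators for the moment. An unused corridor has both its interior buses outside $\mathcal W$. It follows that $\mathcal W$ induces exactly the selected paths, and each outside bus has at most one neighbor in $\mathcal W$.

After $\mathcal W$ is contracted to a point, the lines leaving it form a star. Extend this star to a spanning tree $\mathcal T$ of the contracted graph. The tree has one line per outside bus. Define the binding set as follows.

- $\mathcal S_B$ consists of $\mathcal T$ and one line from each of the $d$ paths representing sensing lines.
- $\mathcal S_G$ consists of the generators attached to $\mathcal W$, except those at $z_0,\dots,z_d$.

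These sets have $N_G-1$ members in total.

Consider (2) when only the loads at $z_{d+1},\dots,z_{2d}$ change. No incremental flow passes between $\mathcal W$ and the outside buses. The equations on $\mathcal W$ therefore reduce, by the series rule, to those of Theorem 2 on the mirror grid. The tree $\mathcal T$ determines the outside angles, and power balance then determines the outside generations and the pendant angles. Independence and the Jacobian block thus carry over from the mirror grid.

**Adjusting the susceptances.** Given $\mathbf K$, Theorem 2 supplies mirror-grid susceptances $\hat{\mathbf b}$ with $|\hat b_e-1|<\varepsilon/4$ that realize it. Multiply every susceptance on path $e$ by $\hat b_e\varrho_e/\varrho$. This factor lies between $1-\varepsilon/4$ and $(1+\varepsilon/4)(1+3\varepsilon/8)<1+\varepsilon$. Path $e$ now has series susceptance $\hat b_e/\varrho$, so the block is $\mathbf K$. ∎
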